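# A Forbidden Band of Observation Reuse in Single-Loop Actor-Critic for Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-loop deep actor-critic (SLDAC) algorithm of Wang, Liu and Lin reuses its latest $T_t$ observations, and its convergence theorem allows $T_t=O(\log t)$. We ask how much longer this window can be when the actor step size is $t^{-\kappa}$ and the critic is exact. The answer is not monotone in the window length. On every finite constrained Markov decision process, a window $T_t\sim\tau t^\kappa$ with $\tau>\pi^2/2$ almost surely prevents convergence to any regular Karush-Kuhn-Tucker (KKT) point with an active constraint. On a two-state example the constant $\pi^2/2$ is sharp. There the window $t^\gamma$ gives almost sure convergence for $0<\gamma<\kappa$, almost sure non-convergence for $\kappa<\gamma<1$, and almost sure convergence again for $\gamma=1$. We locate the upper edge of this band at order $t/\log t$. The failure is caused by stale constraint values alone.

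**Index Terms:** Constrained reinforcement learning, actor-critic, observation reuse, non-convergence.

## I. Introduction

### A. Background

In a constrained Markov decision process (CMDP), an agent minimizes one long-run average cost while keeping others below given limits. When observations are expensive, it is natural to use each of them many times. SLDAC [1] estimates costs and policy gradients from its latest $T_t$ observations and passes the estimates to constrained stochastic successive convex approximation (CSSCA) [2]. Its guarantee is stated for $T_t=O(\log t)$, so nearly all past data are discarded.

One might expect that the window can grow until the data become too stale, and that every longer window fails. We show that the failing windows can instead form a band, with convergence on both sides.

The mechanism is as follows. CSSCA sets the surrogate of an active constraint to zero. This is a Newton-type step, so the problem data cancel. With actor step size $\beta_t$, the true constraint value $x$ roughly obeys
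$$\dot x(t)=-\frac{\beta_t}{T_t}\int_{t-T_t}^t x(u)\,du+\text{noise}.\tag{1}$$
For a long window, (1) is an oscillator of frequency $\sqrt{\beta_t/T_t}$, driven by the observations leaving the window. The same oscillator produced those observations, so they drive it near resonance. If the window is very long, the frequency has changed by the time they leave, and the resonance is lost. Equation (1) is only motivation; our proofs treat the discrete nonlinear algorithm with Markovian samples.

### B. Related Works

*Observation reuse.* The KKT guarantees for SLDAC and its actor-only predecessor SCAOPO [3] use logarithmic windows. Fused-CPRO [4] extends the framework to offline data with vanishing weight. For general stochastic approximation, Redder, Ramaswamy and Karl [5] allow delays over which the accumulated step size tends to zero. Here that corresponds to $\beta_tT_t\to0$. Zheng et al. [6] also restrict buffer growth, for importance-weighted policy gradients. Kumar et al. [7] train the critic of an unconstrained method on a fixed fraction of the history. All of these are sufficient conditions. Baelde [8] studies a different resonance, caused by a non-stationary environment in primal-dual learning.

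*Tools.* The threshold $\pi^2/2$ for the constant-coefficient version of (1) is classical; see [9]. Avoidance of unstable equilibria goes back to Pemantle [10]; see also [11]. Comparing two trajectories is familiar from saddle-point analysis [12]. We also adapt the logarithmic convexity method [13] and the $q$-products used for pantograph equations [14].

### C. Contributions

- **An instance-independent barrier.** If $\beta_tT_t\to\tau\in(\pi^2/2,\infty)$, every regular KKT point with an active constraint is almost surely avoided. This includes global minimizers.
- **Failure throughout a band.** On a two-state CMDP, the policy almost surely keeps swinging out to the boundary of the parameter set for the windows $t^\gamma$, $\kappa<\gamma<1$, and for $ct/\log t$ with small $c$.
- **Recovery above the band.** On the same CMDP, a window of order $t/\log t$ with a large constant is stable, as is any fixed fraction of the history. Keeping the whole history gives almost sure convergence from every initial point.

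To our knowledge, neither the instance-independent barrier nor the band has been established before.

Sections II and III give the model and the algorithm. Section IV states the results, Section V concludes, and the appendices contain the proofs.

## II. Preliminaries

### A. Problem Formulation

Consider a CMDP with states $\mathcal S$, actions $\mathcal A$ and costs $C_0,\dots,C_I$, with the constraint limits absorbed into the costs. Let $\sigma_\theta$ be the stationary state-action distribution of the policy $\pi_\theta$. Write $\mu(f)$ for the mean of $f$ under $\mu$. The problem is
$$\min_{\theta\in\Theta}J_0(\theta)\quad\text{s.t.}\quad J_i(\theta)\le0,\ \ i=1,\dots,I,\qquad J_i(\theta)=\sigma_\theta(C_i).\tag{2}$$
As in [1], $Q_i^\theta(s,a)=\sum_{l\ge0}\mathbb E[C_i(s_l,a_l)-J_i(\theta)\mid s_0=s,a_0=a]$.

**Example 1 (Power control on an on-off link).** The state $s\in\{0,1\}$ flips with probability $1/8$ at each step, independently of the action $a\in\{-1,1\}$. Let
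$$\Theta=[-\tfrac12,\tfrac12],\qquad \pi_\theta(a\mid s)=\frac{1+\theta sa}{2},\qquad C_1=2sa=-C_0 .$$
Then $J_1(\theta)=\theta=-J_0(\theta)$. So (2) is a strictly feasible linear program whose only KKT point is $0$.

We have $Q_1^\theta(1,a)=2a-\theta+\theta\sum_{l\ge1}(3/4)^l=2(a+\theta)$, and hence
$$Q_1^\theta(s,a)\,\partial_\theta\log\pi_\theta(a\mid s)=2s.\tag{3}$$
A gradient sample therefore does not depend on the policy that generated it.

### B. Assumptions on the Problem Structure

**Assumption 1.** The sets $\mathcal S$ and $\mathcal A$ are finite, and $\Theta\subset\mathbb R^d$ is compact and convex. Each $\pi_\theta(a\mid s)$ is positive and twice continuously differentiable near $\Theta$. The state chain is irreducible and aperiodic.

These conditions imply the mixing, boundedness and Lipschitz conditions that [1] imposes on the CMDP and the policy. Example 1 satisfies them.

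**Definition 1.** A KKT point is *regular* if it lies in the interior of $\Theta$, its active constraint gradients are linearly independent, and their multipliers are positive. It need not be isolated.

## III. Algorithmic Framework

### A. Sampling and Storage

At iteration $t\ge1$ the agent draws $a_t\sim\pi_{\theta_t}(\cdot\mid s_t)$. Let $\mu_t$ be the empirical distribution of the latest $T_t$ state-action pairs, where $1\le T_t\le t$ is deterministic.

### B. The Critic Module

To isolate the effect of reuse, we give the actor the exact functions $Q_i^{\theta_t}$ in place of the critic networks. The value and gradient estimates of [1] become
$$\tilde v_t=(\tilde J_i^t,\tilde g_i^t)_i=G(\theta_t,\mu_t),\qquad G(\theta,\mu)=\big(\mu(C_i),\ \mu(Q_i^\theta\nabla\log\pi_\theta)\big)_i.\tag{4}$$
The policy gradient theorem gives $G(\theta,\sigma_\theta)=(J_i(\theta),\nabla J_i(\theta))_i$.

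### C. The Actor Module

The actor is that of [1]. It averages the estimates,
$$\hat v_t=(\hat J_i^t,\hat g_i^t)_i=(1-\alpha_t)\hat v_{t-1}+\alpha_t\tilde v_t,\tag{5}$$
and forms the surrogates $\bar J_i^t(\theta)=\hat J_i^t+(\hat g_i^t)^\top(\theta-\theta_t)+\zeta_i\|\theta-\theta_t\|^2$, where $\zeta_i>0$.

The point $\bar\theta_t$ minimizes $\bar J_0^t$ over $\Theta$ subject to $\bar J_i^t\le0$ for $i\ge1$. If this is infeasible, $\bar\theta_t$ minimizes $\max_{i\ge1}\bar J_i^t$. Then
$$\theta_{t+1}=\theta_t+\beta_t(\bar\theta_t-\theta_t).\tag{6}$$

Multiplying all costs by a constant is equivalent to dividing all $\zeta_i$ by it. After rescaling Example 1, we may therefore assume there that $\zeta_0,\zeta_1\le1/32$. For that example, write $\hat J_t,\hat g_t,\tilde J_t$ for the estimates with $i=1$.

**Lemma 1 (The actor on Example 1).** If $|\hat g_t-1|\le1/8$, then
$$\bar\theta_t=\Pi_\Theta\big(\theta_t-\varphi(\hat J_t,\hat g_t)\big),\qquad \varphi(j,g)=\frac{2j}{g+\sqrt{g^2-4\zeta_1j}},\tag{7}$$
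where $\Pi_\Theta$ is the projection. For $|j|\le2$ and $|g-1|\le1/8$,
$$\tfrac12\le\varphi/j\le\tfrac32,\qquad 0<\partial_j\varphi=1+O(|j|+|g-1|),\qquad \partial_g\varphi=O(|j|).\tag{8}$$

*Proof.* On $\Theta$, the surrogate $\bar J_0^t$ is decreasing and $\bar J_1^t$ is increasing. The larger root of $\bar J_1^t$ is $\theta_t-\varphi$. This gives (7) in both the feasible and the infeasible case. The bounds follow from the formula for $\varphi$. ∎

## IV. Convergence Analysis

### A. Assumptions on Step Sizes

**Assumption 2.** We have $\alpha_t=t^{-\kappa_1}$ and $\beta_t=t^{-\kappa}\mathbf 1\{t\ge t_0\}$, where $0<\kappa_1<\kappa$ and $1/2<\kappa<1$.

This covers the exponents of $\alpha_t$ and $\beta_t$ recommended and used in [1]. A large $t_0$ plays the role of the small initial step size required there. Assumptions 1 and 2 hold from now on. Theorems 1 and 2 hold for every $t_0$ and every initial point.

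### B. The Lower Edge of the Band

**Theorem 1 (Instance-independent barrier).** Suppose $\beta_tT_t\to\tau\in(\pi^2/2,\infty)$. Then, with probability one, $\theta_t$ does not converge to a regular KKT point at which some constraint is active.

No assumption on the noise is needed, because a nonzero constraint gradient already forces enough randomness. The proof also applies if the actor is given the true gradients. See Appendix B.

### C. Non-Convergence Inside the Band

When $\beta_tT_t\to\infty$, the number of oscillations per window grows without bound, and no fixed delay equation approximates the algorithm. A different argument gives a stronger conclusion on Example 1.

**Theorem 2 (Forbidden band).** There is an absolute constant $c_0>0$ with the following property. Suppose that, for infinitely many $n$, we have $T_t=\lceil\bar T(t)\rceil$ on $[n/2,2n]$, where $\bar T$ is $(c_0/\log n)$-Lipschitz and
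$$n^\kappa\log^{30}n\le\bar T(n)\le c_0\,n/\log n .$$
Then, on Example 1, $\limsup_t|\theta_t|=1/2$ almost surely.

So the iterates accumulate at the policy with the largest constraint violation or at the policy with the worst objective. The hypothesis holds for $\bar T(t)=\tau t^\gamma$ with $\kappa<\gamma<1$, and for $\bar T(t)=ct/\log t$ with $c<c_0$. See Appendix C.

### D. Convergence Outside the Band

**Definition 2.** A window schedule is *stable* on Example 1 if, for every $\eta>0$, there is a $t_0$ for which the run started at $0$ converges to $0$ with probability at least $1-\eta$.

Under Theorems 1 and 2 this probability is zero for every $t_0$.

For an integer $R\ge2$ and $c>0$, define the staircase schedule
$$T_t=\lceil\rho_kt\rceil\ \text{ for } n_k\le t<n_{k+1},\qquad n_k=2^{R^k},\qquad \rho_k=\min\{1,c/\log n_k\}.\tag{9}$$
For large $t$ it satisfies $ct/\log t\le T_t\le Rct/\log t+1$.

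**Theorem 3 (Recovery on both sides).** On Example 1 the following hold.

1. If $T_t=t$, or if $\beta_tT_t\to0$ and $T_t/\log^2t\to\infty$, then $\theta_t\to0$ almost surely from every initial point.
2. If $\beta_tT_t\to\tau\in(0,\pi^2/2)$, the schedule is stable.
3. For every $\rho\in(0,1]$, the schedule $T_t=\lceil\rho t\rceil$ is stable, with rate $\theta_t=O(t^{-\delta})$ for any prescribed $\delta<\kappa/2$.
4. There are $R$ and $c_1$, depending only on $\kappa_1$ and $\kappa$, such that (9) is stable whenever $c\ge c_1$.

See Appendix D. The same staircase with small $c$ falls under Theorem 2, so the order $t/\log t$ is sharp. Table I collects the consequences for power laws.

**Table I. Example 1 with $T_t=\min\{t,\lceil\tau t^\gamma\rceil\}$**

| Window | Behavior |
|---|---|
| $0<\gamma<\kappa$ | converges to $0$ almost surely |
| $\gamma=\kappa,\ \tau<\pi^2/2$ | stable |
| $\gamma=\kappa,\ \tau>\pi^2/2$ | converges to $0$ with probability zero |
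| $\kappa<\gamma<1$ | accumulates at an endpoint of $\Theta$ almost surely |
| $\gamma=1,\ \tau<1$ | stable |
| $\gamma=1,\ \tau\ge1$ | converges to $0$ almost surely |

## V. Conclusion

The logarithmic window of [1] cannot be enlarged past $\pi^2/(2\beta_t)$ at the scale $1/\beta_t$ without losing every regular KKT point with an active constraint. On Example 1 the failure extends up to order $t/\log t$, where stability returns.

Our results assume an exact critic, and we have not analyzed the critic networks. Theorem 3 concerns Example 1 only, and its parts 2–4 are local statements. We have not matched the constants at the upper edge. We have also not treated $\beta_tT_t\to\pi^2/2$, or schedules for which $\beta_tT_t$ diverges more slowly than $\log^{30}t$.

## Appendix A: Technical Bounds

The letters $K,c$ denote positive constants that may change from line to line. They do not depend on time indices or on $t_0$. Let $\mathcal F_t$ be generated by $s_1,a_1,\dots,s_t$.

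For a cost $f$, let $Q^\theta$ be its Q function and $V^\theta(s)=\sum_a\pi_\theta(a\mid s)Q^\theta(s,a)$. The standard Poisson-equation decomposition [15] defines $\xi_t$ by
$$f(s_t,a_t)=\sigma_{\theta_t}(f)+\xi_t+r_t,\qquad r_t=V^{\theta_t}(s_t)-V^{\theta_t}(s_{t+1}).\tag{10}$$
Put $\kappa'=(\kappa_1+\kappa)/2$, $\ell_t=t^{\kappa'}$, and $\nu_t=\mu_t-T_t^{-1}\sum_{k=t-T_t+1}^t\sigma_{\theta_k}$.

**Lemma 2.** The $\xi_t$ are bounded martingale differences, and $\mathbb E[\xi_t^2\mid\mathcal F_t]\ge\operatorname{Var}(Q^{\theta_t}(s_t,a_t)\mid\mathcal F_t)$. Moreover,
$$\Big|\sum_{l=k}^tr_l\Big|\le K\Big(1+\sum_{l=k}^{t-1}\|\theta_{l+1}-\theta_l\|\Big)\le K\sqrt{t-k+1}.\tag{11}$$
There are increasing events $\Omega_m$, with $\mathbb P(\Omega_m)\to1$ uniformly in $t_0$, on which, for all $t\ge m$ and $k\le t$,
$$\Big|\sum_{l=k}^t\xi_l\Big|\le K\sqrt{t-k+1}\,\log t,\qquad \|\nu_t\|\le KT_t^{-1/2}\log t.\tag{12}$$
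Finally, there are deterministic weights $\varpi_{t,k}\ge0$, summing to one, such that
$$\hat v_t=\sum_{t-\ell_t\le k\le t}\varpi_{t,k}\tilde v_k+O(t^{-2}).\tag{13}$$

*Proof.* The Bellman equation gives $\mathbb E[\xi_t\mid\mathcal F_t,a_t]=Q^{\theta_t}(s_t,a_t)-V^{\theta_t}(s_t)$, which proves the first sentence. Bound (11) follows by telescoping, since $V^\theta$ is Lipschitz in $\theta$ and $\kappa>1/2$. For (12), apply Azuma's inequality to the indicator of each state-action pair and take a union bound over $k,t$. For (13), unroll (5). The omitted terms have total weight at most $\exp(-c\,t^{\kappa'-\kappa_1})$. ∎

Below, $\xi_t$ and $r_t$ refer to the constraint cost under discussion. In Example 1, (3) and (12) give $|\tilde g_1^t-1|\le KT_t^{-1/2}\log t$, and $\mathbb E[\xi_t^2\mid\mathcal F_t]\ge3s_t$.

**Lemma 3 (Two runs).** Let $E$ be an event of positive probability and let $\eta>0$. For every large $n$, there is a history up to $s_n$ from which two independent continuations both belong to $E$ with probability at least $1-\eta$.

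Condition on this history, and mark the second run by $\circ$. Suppose finitely many deterministic $c_l\in\mathbb C$, $l\ge n$, satisfy $\sum|c_l|^2\mathbb E\xi_l^2\ge c\sum|c_l|^2$. Then
$$\Big|\sum c_l(\xi_l-\xi_l^\circ)\Big|^2\ge c\sum|c_l|^2$$
with probability at least $p_0>0$, where $p_0$ depends only on $c$ and the bound on $\xi$.

*Proof.* Lévy's zero-one law gives $\mathbb P(E\mid\mathcal F_n)\to\mathbf 1_E$, which proves the first claim. The sum has second moment at least $2c\sum|c_l|^2$. By Burkholder's inequality its fourth moment is at most $K(\sum|c_l|^2)^2$. Apply the Paley-Zygmund inequality. ∎

**Lemma 4 (Classical).** The equation
$$z+\frac1\tau\int_0^\tau e^{-zr}\,dr=0\tag{14}$$
has all its roots in $\operatorname{Re}z<0$ if $0<\tau<\pi^2/2$. It has a root with $\operatorname{Re}z>0$ if $\tau>\pi^2/2$.

*Proof.* Put $x=\tau z$, so that $x=-\tau\int_0^1e^{-xr}dr$. A root with $\operatorname{Re}x\ge0$ has $0<|x|\le\tau$. Taking real parts excludes such roots when $\tau<\pi/2$.

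All roots satisfy $x^2+\tau(1-e^{-x})=0$. The imaginary ones are therefore $x=\pm(2k+1)\pi i$, occurring at $\tau=(2k+1)^2\pi^2/2$. They are simple, and there $dx/d\tau=2/(\tau-2x)$ has positive real part. The claim follows from continuity of roots. ∎

## Appendix B: Proof of Theorem 1

Fix a regular KKT point $\theta^*$ with active constraint $i$, and let $v^*=G(\theta^*,\sigma_{\theta^*})$. Let $E$ be the event that $(\theta_t,\mu_t,\hat v_t)$ is within $\varepsilon$ of $(\theta^*,\sigma_{\theta^*},v^*)$ for all $t\ge m$. We show that, for some $\varepsilon>0$, $\mathbb P(E)=0$ for every $m$.

This suffices. By (12) and (13), $\theta_t$ then almost surely leaves some fixed open ball around $\theta^*$ infinitely often. Countably many such balls cover all the KKT points in question.

Suppose $\mathbb P(E)>0$, and take two runs from Lemma 3.

**Step 1: Linearization.** At $v^*$, the surrogate problem has the solution $\bar\theta-\theta=0$. Its active gradients are independent, its active multipliers are positive, and its Lagrangian Hessian is positive definite. By the implicit function theorem and convexity, $\bar\theta_t-\theta_t=D(\hat v_t)$ nearby, with $D$ smooth and the active set unchanged.

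Let $b=\nabla J_i(\theta^*)$. With derivatives taken at the reference point, set
$$A=D'\,\partial_\theta G,\qquad \Gamma=D'\,\partial_\mu G,\qquad B=\Gamma\,\partial_\theta\sigma .$$
Differentiating the identity $\hat J_i+\hat g_i^\top D+\zeta_i\|D\|^2=0$ at $v^*$ gives
$$b^\top A=0,\qquad b^\top\Gamma\nu=-\nu(C_i),\qquad b^\top B=-b^\top.\tag{15}$$

Let $u_t=\sum_{l=n}^{t-1}\beta_l$. Interpolate $X(u_t)=\theta_t-\theta_t^\circ$ linearly, with $X=0$ for $u\le0$. Let $X_u$ be the segment of $X$ on $[u-4\tau,u]$, with the supremum norm. Put
$$N_k=\max\{\|\nu_t-\nu_t^\circ\|+1/t:\ t\ge n,\ k-4\tau\le u_t\le k+1\}.$$
This maximum spans a bounded number of windows. Hence (11) and Doob's inequality give $\mathbb EN_k\le K\sqrt{\beta_n}$.

Given $\eta>0$, take $\varepsilon$ small and $n$ large. If both runs belong to $E$, then for almost every $u\in[k,k+1]$,
$$\dot X(u)=AX(u)+\frac B\tau\int_{u-\tau}^uX+F(u)+e(u),\qquad \|e(u)\|\le\eta(\|X_u\|+N_k),\tag{16}$$
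where $F=\Gamma\sum_l\varpi_{t,l}(\nu_l-\nu_l^\circ)$ on $[u_t,u_{t+1})$.

To see this, start from $\dot X=D(\hat v_t)-D(\hat v_t^\circ)$. Apply (13), and apply the mean value theorem to $D$, $G$ and $\sigma$. Their derivatives are uniformly close to the reference values. In particular $\|\dot X\|\le K(\|X_u\|+N_k)$ on $[u-2\tau,u]$. In the variable $u$, a window has length $\tau+o(1)$ and asymptotically uniform weights, while the lags in (13) have length $o(1)$. Removing those lags and replacing sums by integrals therefore costs $o(1)(\|X_u\|+N_k)$.

**Step 2: An unstable mode.** Let $\mathcal U$ be the time-one solution operator of (16) with $F=e=0$. A power of $\mathcal U$ is compact, and its nonzero spectrum consists of the exponentials of the characteristic roots [16, Ch. 7]. Gronwall's inequality gives
$$\|X_{k+1}-\mathcal UX_k\|\le K(\eta\|X_k\|+N_k).\tag{17}$$

Take a root $z$ of (14) with $\operatorname{Re}z>0$, and define
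$$\Lambda X_u=b^\top\Big(X(u)+\int_0^\tau\psi(r)X(u-r)\,dr\Big),\qquad \psi(r)=-\frac1\tau\int_r^\tau e^{-z(r'-r)}dr'.$$
We have $\psi(0)=z$, $\psi(\tau)=0$ and $\psi'=z\psi+1/\tau$. Integration by parts and (15) give
$$\frac d{du}\Lambda X_u=z\Lambda X_u+b^\top(F+e).\tag{18}$$
In particular, $\Lambda\mathcal U=e^z\Lambda$.

Split the space of segments according to the spectrum of $\mathcal U$ outside and inside the closed unit disc. There are constants $|e^z|>a_+>a_->1$ and an equivalent norm in which $\mathcal U$ expands the first part by at least $a_+$ and has norm at most $a_-$ on the second. The functional $\Lambda$ vanishes on the second part. Let $p_k,q_k$ be the norms of the two components of $X_k$.

**Step 3: The noise excites this mode.** Fix an integer $k_0\ge3\tau$, and put $\Xi=\int_0^{k_0}e^{-zu}b^\top F(u)\,du$. By (15), (10) and (11),
$$\Xi=\sum_{0\le u_l\le k_0}c_l(\xi_l-\xi_l^\circ)+O(\beta_n),\qquad c_l=-\frac{\beta_n}\tau\int_{u_l}^{\min(u_l+\tau,k_0)}e^{-zu}du+o(\beta_n),$$
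with deterministic $c_l$. Thus $\sum|c_l|^2\le K\beta_n$. By (14), $c_l=\beta_n(ze^{-zu_l}+o(1))$ when $u_l\le2\tau$.

Since $b\ne0$, the function $Q_i^{\theta^*}(s^*,\cdot)$ is nonconstant at some state $s^*$. On $E$, this state occupies a fixed positive fraction of each window. Lemma 2 then gives $\sum|c_l|^2\mathbb E\xi_l^2\ge c\beta_n$. By Lemma 3, $|\Xi|\ge c\sqrt{\beta_n}$ with probability at least $p_0$. For large $n$, the constants $c,p_0$ are independent of $k_0$ and of small $\varepsilon$.

Let $\Sigma=\sum_ka_-^{-k}N_k$. By Markov's inequality and Lemma 3, with positive probability both runs belong to $E$ and
$$|\Xi|\ge c\sqrt{\beta_n},\qquad \Sigma\le K\sqrt{\beta_n}.$$

**Step 4: Escape.** Work on this event. By (16)–(18), for a constant $K_0$ depending on $k_0$,
$$p_{k_0}\ge c\,a_+^{k_0}|\Xi|-K_0\eta\Sigma,\qquad q_{k_0}\le(Ka_-^{k_0}+K_0\eta)\Sigma .$$
If $\eta$ is small and $p_k\ge q_k$, then (17) gives $p_{k+1}-q_{k+1}\ge a_-(p_k-q_k)-KN_k$. By induction, for all $k\ge k_0$,
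$$a_-^{-k}(p_k-q_k)\ge c(a_+/a_-)^{k_0}|\Xi|-(K+2K_0\eta)\Sigma,$$
provided the right side is positive. It is positive if we choose $k_0$ large and then $\eta$ small. Hence $p_k\to\infty$, which contradicts the compactness of $\Theta$. ∎

## Appendix C: Proof of Theorem 2

Suppose the claim fails. Then, for some $\varepsilon>0$ and $m$, the event
$$E=\Omega_m\cap\{|\theta_t|\le\tfrac12-\varepsilon\text{ for all }t\ge m\}$$
has positive probability. Take a large $n$ as in the theorem and two runs from Lemma 3. All pathwise estimates below assume that both runs belong to $E$. Put
$$\eta=\frac{c_0}{\log n},\qquad T=\bar T(n),\qquad \tau=n^{-\kappa}T,\qquad \ell=\ell_{2n},$$
$$h(t)=t-\bar T(t),\qquad \omega(t)^2=\frac{t^{-\kappa}}{\bar T(t)},\qquad \omega_0=\omega(n).$$
For $t<n$, set $h(t)=t-T$ and $\omega(t)=\omega_0$.

We work on $t\le n+T/(2\eta)$, where $\bar T(t)/T\in[1/2,3/2]$ for $t\ge n$. Note that
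$$\omega_0T=\sqrt\tau,\qquad \omega_0\ell\le\tau^{-1/2},\qquad \tau\ge\log^{30}n .$$
Write $\|\cdot\|_t$ for the norm of $L^2(-\infty,t]$. The letter $C$ denotes absolute constants, while $K,c$ may depend on $\varepsilon$ and $c_0$.

**Step 1: The estimated violation is small.** By (13), $|\hat J_t-\hat J_k|\le K(|t-k|+\ell)/T$, and $\ell/T\le1/\tau$. Suppose $|\hat J_t|=j\ge\tau^{-1/2}$. For the next $cjT$ steps, $\hat J$ keeps its sign and has modulus at least $j/2$. By Lemma 1, $\theta$ then moves by at least $c\varepsilon j^2\tau$ in one direction. Since $\Theta$ has length one,
$$|\hat J_t|\le K\tau^{-1/2}.\tag{19}$$
So the projection in (7) is inactive. Also $|\hat g_t-1|\le KT^{-1/2}\log n\le\tau^{-1/2}$.

**Step 2: The difference equation.** Interpolate $X(t)=\theta_t-\theta_t^\circ$ linearly, and put
$$S(t)=\int_{-\infty}^tX,\qquad M(t)=\sum_{n\le k\le t}(\xi_k-\xi_k^\circ),\qquad W=(S+M)-(S+M)\circ h .$$
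These functions vanish before $n$. We claim that $S''=-\omega^2(W-e_0)$ almost everywhere, with
$$|e_0(t)|\le K\Big(\tau^{-1/2}|W(t)|+\int_{t-3\ell}^t|X|+\int_{h(t)-3\ell}^{h(t)}|X|+n^{\kappa/2}\log n\Big).$$
There are three sources of error.

- By (10), (11) and (19), $T_k(\tilde J_k-\tilde J_k^\circ)=W(k)+O(\sqrt\tau)$. Here $\sqrt\tau\le n^{\kappa/2}$.
- In (13), replacing $W(k)$ by $W(t)$ costs the two integrals and, by (12), $K\sqrt\ell\log n$. Replacing $T_k$ by $\bar T(t)$ costs a relative error $K/\tau$.
- By (8), the two values of $\varphi$ differ by $(1+O(\tau^{-1/2}))(\hat J-\hat J^\circ)+O(\tau^{-1/2}T^{-1/2}\log n)$. The last term, multiplied by $T$, is $O(n^{\kappa/2}\log n)$.

This proves the claim. Young's convolution inequality now gives
$$\|e_0\|_t\le K\tau^{-1/2}\big(\|W\|_t+\|X\|_t/\omega_0\big)+K\sqrt{t-n}\,n^{\kappa/2}\log n.\tag{20}$$

**Step 3: Initial excitation.** Let $L=T/\log^4n$. Fix a smooth nonzero $\chi\ge0$ supported in $(0,1)$, and put
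$$\psi(t)=\chi\Big(\frac{t-n}L\Big)\exp\Big(i\int_n^t\omega\Big).$$
Then $|\psi''+\omega^2\psi|\le K\omega_0/L$ and $\sum_k|\psi'(k)|^2\asymp\omega_0^2L$. On the support of $\psi$ we have $W=S+M$. Integration by parts therefore gives
$$-\sum_k\psi'(k)(\xi_k-\xi_k^\circ)=\int(\psi''+\omega^2\psi)W-\int\omega^2\psi e_0 .$$

Since $\mathbb E\xi_k^2\ge3/8$ for $k>n$, Lemma 3 applies. With positive probability, both runs belong to $E$ and the left side has modulus at least $c\,\omega_0\sqrt L$. Fix such an outcome. Cauchy-Schwarz and (20) yield
$$c\le\frac KL\big(\|W\|_{n+L}+\|X\|_{n+L}/\omega_0\big)+K\sqrt{L/T}\log n .$$
The last term tends to zero, so
$$\|W\|_{n+L}+\|X\|_{n+L}/\omega_0\ge cL.\tag{21}$$

**Step 4: Later noise is relatively small.** Let $\bar M$ be the convolution of $M$ with a fixed smooth probability density rescaled to $[0,1/\omega_0]$. By (12),
$$|M-\bar M|+|\bar M'|/\omega_0+|\bar M''|/\omega_0^2\le K\omega_0^{-1/2}\log n .$$
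Put $U=S+\bar M$ and $\mathcal E(t)^2=\|U\|_t^2+\|U'\|_t^2/\omega_0^2$. Since $\sqrt{L/\omega_0}\log n=o(L)$, (21) gives $\mathcal E(n+L)\ge cL$. By Step 2,
$$U''=\omega^2(U\circ h-U+e),\qquad \|e\|_t\le K\tau^{-1/2}\mathcal E(t)+KT\tau^{-1/4}\log^{3/2}n.\tag{22}$$
For $t\ge n+L$ it follows that $\|e\|_t\le K\mathcal E(t)/\log^2n\le\eta\,\mathcal E(t)$.

The half-line inequality $\|U'\|_t^2\le2\|U\|_t\|U''\|_t$ [17, Thm. 259] and (22) give $\mathcal E(t)^2\le C\|U\|_t\,\mathcal E(t)$. Hence
$$\mathcal E(t)\le C\|U\|_t,\qquad \|e\|_t\le C\eta\|U\|_t\qquad(t\ge n+L).\tag{23}$$
Since $X$ and $\xi$ are bounded, we also have $1\le\mathcal E(t)\le Kn^{3/2}$ there.

**Step 5: Logarithmic convexity.** Let $N_0=\lfloor1/(4\eta)\rfloor$. For $u_0\in[n+T/4,n+T/2]$, define $u_j$ by $h(u_{j+1})=u_j$. Then $u_{-1}\le n$, and $u_{N_0}$ lies in our range.

For $0\le j\le N_0$ we have $du_j/du_0\ge1/2$. Thus the integral of $(\log\mathcal E^2)'(u_j)$ over $u_0$ is at most $C\log n$. Summing over $j$, we can choose $u_0$ so that
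$$(\log\mathcal E^2)'(u_j)\le CN_0\log n/T\qquad(0\le j\le N_0).\tag{24}$$

Write $U_1=U\circ h$ and $U_2=U_1\circ h$, and define
$$\mathcal W=U'U_1-U\,(U'\circ h),\qquad q=h'\,(\omega\circ h)^2/\omega^2 .$$
The hypotheses on $\bar T$ give $|h'-1|+|q-1|\le C\eta$. Differentiating $\mathcal W$ and using (22) at $t$ and at $h(t)$ gives
$$\omega^2U_1^2=\mathcal W'+\omega^2\big[qUU_2+(1-q)UU_1-eU_1+qU(e\circ h)\big]+(1-h')U'(U'\circ h).\tag{25}$$

Let $m_j=\|\omega U\|_{u_j}$, so that $m_{-1}=0$. Integrate (25) up to $u_{j+1}$, where $0\le j<N_0$. We use a change of variables and Cauchy-Schwarz on each term.

- The left side is at least $(1-C\eta)m_j^2$.
- The term containing $UU_2$ is at most $(1+C\eta)m_{j+1}m_{j-1}$.
- By (23) and (24), $|\mathcal W(u_{j+1})|\le CN_0\tau^{-1/2}(\log n)\,m_{j+1}m_j\le\eta\,m_{j+1}m_j$.
- By (23), every other term is at most $C\eta\,m_{j+1}m_j$.

Therefore
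$$m_j^2\le(1+C\eta)m_{j+1}m_{j-1}+C\eta\,m_{j+1}m_j .$$
The ratios $\varrho_j=m_j/m_{j+1}$ thus satisfy $1+\varrho_j\le(1+C\eta)(1+\varrho_{j-1})$, with $\varrho_{-1}=0$. Take $C\ge2$ and $N=\lfloor1/(3C\eta)\rfloor$. Then $\varrho_j\le e^{1/3}-1<1/2$ for $j<N$, so
$$2^N\le m_N/m_0\le Kn^{3/2}.$$
Since $N=\lfloor\log n/(3Cc_0)\rfloor$, this fails for large $n$ when $c_0$ is a small enough absolute constant. ∎

## Appendix D: Proof of Theorem 3

Let $y_t=2s_ta_t=\theta_t+\xi_t+r_t$ and $Y(u)=\sum_{k\le u}y_k$.

### Part 1

*Short windows.* Lemma 2 gives $\hat J_t-\theta_t\to0$ and $\hat g_t\to1$ almost surely. Lemma 1 then gives $|\bar\theta_t|\le|\theta_t|/2+o(1)$. Since $\sum\beta_t=\infty$, we get $\theta_t\to0$.

*Full history.* Put $j_t=\tilde J_{t-1}$, so that $j_{t+1}-j_t=(y_t-j_t)/t$. Almost surely, $\hat J_t-j_t=O(\ell_t/t)$ and $\hat g_t-1=O(t^{-1/2}\log t)$. Both errors are summable after multiplication by $\beta_t$.

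We first show that $j_t\to0$. Fix $\varepsilon>0$. Let $k\le t$ be the last time with $\hat J_k\le\varepsilon$, or a fixed time if there is none. By (7), after $O(t^\kappa)$ further steps $\theta$ is nonpositive, and it stays so until $t$. Hence $Y(t)\le Y(k)+o(t)\le\varepsilon t+o(t)$. The lower bound is symmetric.

Let $\Phi(j)=\int_0^j\varphi(x,1)\,dx$. This function is convex, $\Phi(j)\asymp j^2$, and $j\Phi'(j)\ge\Phi(j)$. Define
$$\mathcal V_t=\theta_t^2/2+t^{1-\kappa}\Phi(j_t).$$
For $\theta\in\Theta$ and $|x|\le1/2$ we have $\theta(\Pi_\Theta(\theta-x)-\theta)\le-\theta x$. So, up to absolutely summable terms,
$$\mathcal V_{t+1}-\mathcal V_t\le-\kappa\beta_t\Phi(j_t)+\beta_t\Phi'(j_t)(\xi_t+r_t).$$
The partial sums of $\xi_t+r_t$ are $O(\sqrt t\log t)$, and $\beta_t\Phi'(j_t)$ has increments $O(t^{-1-\kappa})$. By summation by parts, the last term forms a convergent series. Hence $\mathcal V_t$ converges, $\sum\beta_tj_t^2<\infty$, and $j_t=O(t^{-(1-\kappa)/2})$.

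Next,
$$\theta_{t+1}j_{t+1}-\theta_tj_t=\frac{\theta_t^2}t+(\theta_{t+1}-\theta_t)j_{t+1}-\frac{\theta_tj_t}t+\frac{\theta_t(\xi_t+r_t)}t .$$
The last three terms form convergent series, the final one again by summation by parts. Thus $\sum\theta_t^2/t<\infty$, and so $\sum\mathcal V_t/t<\infty$. The limit of $\mathcal V_t$ must be zero.

### Part 2

Repeat Step 1 of Appendix B with $n=t_0$, replacing the second run by the constant reference point. Include the times $t\ge n-\ell_n$ in the definition of $N_k$.

Here $A=0$ and $B=-1$, so Lemma 4 shows that $\mathcal U$ has spectral radius below one. In an equivalent norm, (17) becomes $\|X_{k+1}\|\le a\|X_k\|+KN_k$ with $a<1$. This holds until the run leaves the $\varepsilon$-neighborhood.

We have $X_0=0$. On $\Omega_{\lfloor t_0/2\rfloor}$, (12) shows that $N_k\to0$ and that $\sup_kN_k$ is arbitrarily small for large $t_0$. The run therefore never leaves, and it converges.

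### Parts 3 and 4

Put $\lambda=(1+\kappa)/2$. Fix $\delta$, $b$ and $c_1$ with
$$\lambda-\kappa<\delta<\frac\kappa2,\qquad 0<2b<\min\{\delta-\lambda+\kappa,\ \kappa-\kappa'\},\qquad c_1=\frac{\pi^2}{2b(1-\kappa)}.$$

Call $[n,n')$, with $t_0\le n<n'\le\infty$, an *epoch* if for some $\rho\in[c_1/\log n,1]$ we have $T_t=\lceil\rho t\rceil$ on it and $T_t\ge\rho t$ before it. Constants below do not depend on $\rho$. Define
$$p=1-\rho,\qquad q=p^{1-\kappa},\qquad \omega(u)=\rho^{-1/2}u^{-\lambda},\qquad \phi'=\omega,$$
$$w(u)=n^{-b}(u/n)^{-\delta},\qquad \Delta(u)=n^{-b}u^\kappa w(u),\qquad M(u)=\sum_{n<k\le u}\xi_k .$$
The function $\Delta$ is increasing. For large $n$ and $u\ge n$, it dominates $n^{\kappa-2b}$, $u^{\kappa/2}\log u$ and $\ell_uw(u)$.

We need one more noise bound: for all $j\ge0$ and $n\le u\le n'$,
$$\Big|\int_n^u\omega^{3/2}e^{i\phi}M(p^jv)\,dv\Big|\le K\sqrt{u\,\omega(u)}\,\log u.\tag{26}$$
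The integral is a sum of the $\xi_k$ with deterministic coefficients. Integration by parts bounds these by $2\omega(k)^{1/2}$, and $\sum_{k\le u}\omega(k)\le Ku\,\omega(u)$. At most $1+\rho^{-1}\log u$ values of $j$ give a nonzero integral.

Apply Azuma's inequality at integer $u$. Between integers the integral changes by at most $Ku\,\omega^{3/2}\le K\sqrt{u\omega}$. A union bound shows that (26) holds in all successive epochs after $t_0$, with probability tending to one as $t_0\to\infty$. We assume this event and $\Omega_{\lfloor t_0/2\rfloor}$.

**Lemma 5 (One epoch).** Let $n$ be large, and suppose
$$|\theta_n|\le n^{\kappa-\lambda-2b},\qquad \max_{k\le n}|Y(k)|\le n^{\kappa-2b}.\tag{27}$$
Then $|\theta_t|+t^{-\lambda}|Y(t)|\le w(t)$ for all integers $n\le t\le n'$.

*Proof.* The bound holds at $n$. Assume it holds up to $t<n'$.

**Step 1: A pantograph equation.** For $u\ge n$, let $S(u)$ be the integral from $n$ to $u$ of the linear interpolation of $\theta$. For $u<n$, put
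$$S(u)=\theta_n(u-n)\big(1-(n-u)/n^\lambda\big)_+^2 .$$
Then $S$ is continuously differentiable, vanishes below $n/2$, and satisfies $|S'|\le Kw$ up to time $t$.

The induction hypothesis gives $|\hat J_k|\le K\rho^{-1}k^{\lambda-1}w(k)$ for $n\le k\le t$. So the projection is inactive, and the bound on $S'$ extends to $t+1$. Since $\delta>\lambda-\kappa$, the total variation of $\theta$ on $[n,t+1]$ is at most $K\rho^{-1}n^{\lambda-\kappa-b}\le\Delta(n)$. By (11) and (27),
$$Y(v)=S(v)+M(v)+O(\Delta(u))\qquad(0\le v\le u,\ \ n\le u\le t+1).\tag{28}$$

For $k\ge n$ we have $T_k\tilde J_k=Y(k)-Y(pk)$. For $k<n$, both $\rho k\tilde J_k$ and $Y(k)-Y(pk)$ are $O(\Delta(n))$. Shifting $k$ to $u$ in (13) costs $O(\ell_uw+\sqrt{\ell_u}\log u+\Delta)=O(\Delta)$, by (28) and (12). At the trailing end of the window this uses $p\,w(pu)\le w(u)$. Hence
$$\rho u\,\hat J_{\lfloor u\rfloor}=Y(u)-Y(pu)+O(\Delta(u)).$$
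By (8), replacing $\hat J$ by $\varphi(\hat J,\hat g)$ on the left costs at most
$$K\big(\rho^{-1}u^\kappa w^2+\rho^{-1/2}u^{\kappa/2}w\log u\big)\le K\rho^{-1}\Delta .$$

Define $(\mathcal HS)(u)=S(pu)$ and $\mathcal DS=\omega^{-2}S''$. The update (6) now gives, almost everywhere up to $t+1$,
$$(\mathcal D+1-\mathcal H)S=-(1-\mathcal H)M+F,\qquad |F|\le K\rho^{-1}\Delta.\tag{29}$$
For $u<n$ this follows directly from (27), and $F=0$ below $n/2$.

**Step 2: Removing the delay.** Direct calculation gives $\mathcal D\mathcal H=q\mathcal H\mathcal D$. Define the power series in $\mathcal H$
$$\mathcal P_1=\prod_{j\ge1}(1-q^j\mathcal H),\qquad \mathcal P=\mathcal P_1(1-\mathcal H).$$
Our functions vanish below $n/2$, so only finitely many powers act at any point. The commutation relation gives $\mathcal D\mathcal P=\mathcal P_1\mathcal D$. Applying $\mathcal P_1$ to (29) shows that $Z=\mathcal PS$ satisfies an equation without delayed feedback:
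$$(\mathcal D+1)Z=-\mathcal PM+\mathcal P_1F.\tag{30}$$
The absolute coefficients of either series sum to at most $2P_+$, where $P_+=\prod_{j\ge1}(1+q^j)$.

**Step 3: Solving the oscillator.** Let $\psi=\omega^{-1/2}e^{i\phi}$ and $H=\psi Z'-\psi'Z$. Taking real and imaginary parts of $e^{-i\phi}H$ gives $|Z'|+\omega|Z|\le K\omega^{1/2}|H|$. Moreover,
$$H'=\omega^{3/2}e^{i\phi}(\mathcal D+1)Z-(\omega^{-1/2})''e^{i\phi}Z .$$
The last term has modulus at most $Ku^{\lambda-2}|H|$, and $u^{\lambda-2}$ is integrable at infinity. Since $\delta<\lambda/2$, we have $\int_{n/2}^u\omega^{3/2}\Delta\le Ku\,\omega^{3/2}\Delta(u)$. Gronwall's inequality, (26) and (30) give
$$|Z'|+u^{-\lambda}|Z|\le KP_+\big(\omega\sqrt u\log u+\rho^{-1}u\,\omega^2\Delta\big)\le KP_+\rho^{-2}n^{-b}w(u).$$

**Step 4: Inverting.** Use the norm $\sup_{u\le t+1}(|Z'|+u^{-\lambda}|Z|)/w$. In this norm $\|\mathcal H\|\le p^{\lambda-\delta}\le q$, so $\|\mathcal P^{-1}\|\le\prod_{j\ge1}(1-q^j)^{-1}$. For $\rho<1$,
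$$\log\prod_{j\ge1}\frac{1+q^j}{1-q^j}=\sum_{k\text{ odd}}\frac2{k(q^{-k}-1)}\le\frac{\pi^2}{4\log(1/q)}\le\frac{\pi^2}{4(1-\kappa)\rho}\le\frac b2\log n .$$
For $\rho=1$ the product equals one. In either case,
$$|S'|+u^{-\lambda}|S|\le Kn^{-b/2}(\log n)^2\,w(u).$$
Also $u^{-\lambda}(|M|+\Delta)\le Kn^{-b}w$. Since $\theta_{t+1}=S'(t+1)$, (28) proves the bound at $t+1$ for large $n$. ∎

At $n=t_0$ the policy has been frozen at $0$. Thus $\max_{k\le n}|Y(k)|\le K\sqrt n\log n$, and (27) holds because $2b<\kappa-1/2$. Lemma 5 with $n'=\infty$ proves part 3.

For part 4, choose $R$ with $\delta(1-1/R)\ge\lambda-\kappa+2b$, and take $t_0=n_k$ with $k$ large. At the end $n'=n^R$ of an epoch,
$$w(n')\le(n')^{-\delta(1-1/R)}\le(n')^{\kappa-\lambda-2b}.$$
Since $u^\lambda w(u)$ is increasing, (27) holds again at $n'$. Lemma 5 therefore applies to every epoch in turn, and $\theta_t\to0$. ∎
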